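# The Minimax Price of Misspecification in Off-Policy Evaluation and Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) with a class $\mathcal Q$ of value functions and a class $\mathcal W$ of marginalized importance weights, neither of which needs to contain the truth. We ask two questions.

(1) How much error do the approximation errors $\varepsilon_Q$ and $\varepsilon_W$ of the two classes force on the best possible estimator?

(2) Is the doubly robust product $\varepsilon_Q\varepsilon_W$ attainable when the good functions have to be found from data?

We answer the first up to universal constants, and the second negatively. With horizon $H$, weights bounded by $C$, and $n$ transitions, the minimax error is the smaller of $1$ and

$$\sqrt{\frac{HC}{n}}+\frac{HC\log|\mathcal W|}{n}+H\varepsilon_W^2+H\varepsilon_W\min\Big\{\frac1{\sqrt H},\ \varepsilon_Q+\sqrt{\frac{C\log|\mathcal Q|}{n}}\Big\}.$$

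One estimator attains this rate without knowing the approximation errors and without Bellman completeness, convexity or mixing. The term $H\varepsilon_W^2$ remains when $\mathcal Q$ is exactly right and the data cover the target policy. We also determine the optimal dependence on misspecification for value intervals and for policy optimization, where the roles of the two classes are reversed.

## 1 Introduction

Before a policy is deployed, one would like to estimate its return from data that other policies have already collected. Over long horizons, methods for this problem avoid products of importance ratios by modeling two functions: the value function and the marginalized importance weight [2, 3]. Models are never exactly right, so these methods are biased.

Jiang and Huang [1] made this bias their object of study. Their interval contains the true return when one of the two classes is correct, and its length reflects the error of the other class. It does not tell us how much bias is unavoidable:

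- When both classes are wrong, what is the smallest error that any method can guarantee? How does it grow with the horizon, and how does it interact with sampling error?
- The doubly robust estimator is unbiased if it is handed the true value function or the true weight [4, 5]. In practice it is handed candidates, such as the outputs of many training runs. Does the symmetry survive?

We determine the minimax error in every parameter at once, with no logarithmic gap (Theorem 1). The table shows the part that does not vanish with more data when the state space is arbitrarily large. Every entry is truncated at $1$.

| Problem | Unavoidable and attainable error |
|---|---|
| OPE, correct weight class | $0$ |
| OPE, correct value class | $H\varepsilon_W^2$ |
| OPE, $\varepsilon_W\le\varepsilon_Q\le H^{-1/2}$ | $H\varepsilon_W\varepsilon_Q$ |
| OPE, uninformative value class | $\sqrt H\,\varepsilon_W$ |
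| Policy optimization, with sup-norm value error $\varepsilon_\infty$ for all policies and weight error $\varepsilon_W$ for the comparator | $H\varepsilon_\infty+H\varepsilon_W^2$ |

Thus a perfect value class squares the error $\sqrt H\varepsilon_W$ caused by the weights, and cannot do more. Up to a factor $\log n$, the same holds for complete trajectories from a known behavior policy (Proposition 8).

The hardest instances for Theorem 1 are absorbed after two steps. The main content of the upper bound is therefore that no error compounds over time beyond what such instances already force. Our estimator achieves this without selecting a member of $\mathcal Q$. It builds value functions online so that they pass a family of Bellman tests derived from the two classes (Section 4). The same tests give value intervals and pessimistic policies whose guarantees are quadratic in the weight error (Section 5).

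**On Computation.** Our results are statistical. The estimator makes one pass over the data, but it enumerates pairs of candidates, and we have not optimized its large constants.

## 2 Preliminaries

**Markov Decision Processes.** Consider a discounted MDP with rewards in $[0,1]$, discount $\gamma$, horizon $H=1/(1-\gamma)$ and known initial state $s_0$. The set $\mathcal X$ of state-action pairs is finite but arbitrarily large. Fix a deterministic target policy $\pi$ and let $x_0=(s_0,\pi(s_0))$. For a stochastic policy, draw the next action from $\pi$ and average over the first action.

We multiply returns by $1-\gamma$, so that the return $J=J(\pi)$ and the value function $Q=Q^\pi$ lie in $[0,1]$. The discounted occupancy $d=d^\pi$ is the probability distribution satisfying $d=(1-\gamma)\delta_{x_0}+\gamma\,dP^\pi$.

**Data and Temporal Differences.** We observe $n$ i.i.d. tuples $(x,r,s')$ with $x\sim\mu$. When $d\ll\mu$, the importance weight is $w^\pi=d/\mu$.

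Using an independent coin for each tuple, set $x^+=(s',\pi(s'))$ with probability $\gamma$. Otherwise let $x^+$ be a terminal symbol $\dagger_r$. Call $z=(x,x^+)$ a transition, and write $\Delta f=f(x^+)-f(x)$. A function written without an argument is evaluated at $x$, and $f^+=f(x^+)$.

Every value function $q:\mathcal X\to[0,1]$ is extended by $q(\dagger_r)=r$, so $\Delta q$ is its temporal-difference error. For a measure $m$ on $\mathcal X$, let $\mathbb E_m[g]=\sum_x m(x)\mathbb E[g\mid x]$. The Bellman equations for $Q$ and $d$ become

$$\mathbb E[\Delta Q\mid x]=0,\qquad H\,\mathbb E_d[\Delta f]=\mathbb E_d[f(\dagger_r)]-f(x_0)\quad\text{for all bounded }f. \tag{1}$$

The loss of [1] is, in this notation, $L(w,q)=q(x_0)+H\,\mathbb E_{w\mu}[\Delta q]$.

A sequence of functions $g=(g_t)$ is *predictable* if $g_t$ is determined by $z_1,\dots,z_{t-1}$. For such a sequence and a weight function $\omega$, write

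$$\hat{\mathbb E}_\omega[g]=\frac1n\sum_{t=1}^n\omega(x_t)g_t(z_t),\qquad \bar{\mathbb E}_m[g]=\frac1n\sum_{t=1}^n\mathbb E_m[g_t].$$

**Function Approximation.** We are given classes $\mathcal Q\subset[0,1]^{\mathcal X}$ and $\mathcal W\subset[0,C]^{\mathcal X}$ of sizes at most $N_Q\ge2$ and $N_W\ge2$. Their errors are

$$\varepsilon_Q^2=\min_{q\in\mathcal Q}\mathbb E_d[(q-Q)^2],\qquad \varepsilon_W^2=\min_{w\in\mathcal W}\sum_x\Big(\sqrt{w(x)\mu(x)}-\sqrt{d(x)}\Big)^2 .$$

Let $q^\circ$ and $w^\circ$ be minimizers, and put $m=w^\circ\mu$.

The Hellinger error $\varepsilon_W^2$ is at most the corresponding $\ell_1$ error and at most the $\chi^2$ error. It is defined even if $w^\pi$ does not exist, so poor coverage counts as weight misspecification, as proposed in [1]. For infinite classes, pass to finite nets and add their radii to the errors. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

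## 3 Related Work

**Minimax and Doubly Robust OPE.** The guarantees of [1, 3] are first order in the approximation errors. Doubly robust analyses [4, 5] give a product of the errors of two *given* estimates. Uehara et al. [6] supply such estimates under completeness assumptions. We ask what is possible from approximation alone.

**Weights without Completeness.** This is the closest line of work. Van der Laan and Kallus [9] showed that weight realizability suffices for OPE. For convex, bounded log-ratio classes, their KL approximation error is amplified by $O(H)$, which parallels our $\sqrt H\varepsilon_W$ regime. In [10] they use the fitted weight to stabilize fitted $Q$-evaluation. Under norm-comparability and interpolation conditions, they find that value realizability makes the weight error higher order.

Van der Laan, Syrgkanis and Kallus [11] select among finitely many candidates by tournaments. They bound the Hellinger error of the selected weight by $O(H)$ times the sum of the best error and a sampling term. They then obtain a doubly robust bound from the errors of the two selected functions. Such a product inherits the amplification of each factor, and it multiplies the sampling error of the weights by the error of the values. The optimal rate has neither feature. To our knowledge, no earlier work gives matching bounds with both classes misspecified.

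**Lower Bounds.** Foster et al. [7] proved that value realizability and coverage do not suffice for offline RL, and Jia et al. [8] extended this to OPE from trajectories. Our term $H\varepsilon_W^2$ comes from scaling a construction of [7], and our trajectory bound adapts the resetting idea of [8]. The product term uses a standard construction from functional estimation [12, 13]. Random lists of hypotheses come from soft covering [17]. For the partially linear model, which has no dynamics, sharp rates that separate approximation from estimation error were obtained in [14, 15, 16].

**Tools for the Upper Bound.** We build value functions by defensive forecasting [18]. The idea that passing weighted tests protects against distribution shift appears in [19]. Our energy inequality refines the on-policy stability argument of [20] with a potential of the kind used for Carleson embeddings [21]. The variance bound is a form of the law of total variance [22], and our comparison of weights is in the spirit of $\rho$-estimation [23].

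## 4 The Minimax Error of Off-Policy Evaluation

Fix $\gamma,C,n,N_Q,N_W$ and budgets $\varepsilon_Q,\varepsilon_W\ge0$. Let $\mathcal R=\inf_{\hat J}\sup\mathbb E|\hat J-J|$. The supremum runs over all MDPs, policies, data distributions and classes within these budgets. The estimator knows $\gamma,s_0,\pi,C,\mathcal Q$ and $\mathcal W$.

**Theorem 1 (Minimax error).** *For all $\gamma\ge1/2$, $C\ge5$, and all values of the other parameters,*

$$\mathcal R\asymp\min\Bigg\{1,\ \sqrt{\frac{HC}{n}}+\frac{HC\log N_W}{n}+H\varepsilon_W^2+H\varepsilon_W\min\Big\{\frac1{\sqrt H},\ \varepsilon_Q+\sqrt{\frac{C\log N_Q}{n}}\Big\}\Bigg\}. \tag{2}$$

We construct the estimator in Sections 4.1 and 4.2. The two halves of the theorem are Theorems 6 and 7.

### 4.1 Value Functions that Pass Every Test

We begin with a lemma that says what a good value function must achieve.

**Lemma 2 (Evaluation error).** *For every $q:\mathcal X\to[0,1]$,*

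$$|L(w^\circ,q)-J|\le 2H\varepsilon_W\sqrt{\min\big\{\mathbb E_d[(\Delta q)^2],\ \mathbb E_d[(\Delta(Q-q))^2]\big\}}+H\varepsilon_W^2 .$$

*Proof.* By (1), $L(w^\circ,q)-J=H\sum_x(m-d)(x)\,\mathbb E[\Delta q\mid x]$, and $\mathbb E[\Delta q\mid x]=-\mathbb E[\Delta(Q-q)\mid x]$. With $\zeta=\sqrt m-\sqrt d$ we have $m-d=2\sqrt d\,\zeta+\zeta^2$. Apply Cauchy–Schwarz to the first term and $|\Delta q|\le1$ to the second. ∎

Only the *increments* of $Q-q$ matter. We control them directly, and never need $q$ itself to be close to $Q$.

**Derivation of the Forecasts.** A *test* is a pair $(\omega,\varphi)$, where $\omega:\mathcal X\to[0,C]$ and $\varphi:\mathcal X\times[0,1]\to[-\frac12,\frac12]$ is continuous in its second argument. Its score against a sequence $(q_t)$ of value functions is

$$\Gamma(\omega,\varphi)=\hat{\mathbb E}_\omega[y-y^2],\qquad y_t=\varphi(x,q_t(x))\,\Delta q_t .$$

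Take finitely many tests $(\omega_i,\varphi_i)$ with positive prior probabilities $\rho_i$. Define

$$K_t(i)=\prod_{s\le t}\Big(1+\frac{\omega_i(x_s)\,y_{s,i}(z_s)}{C}\Big),\qquad G_t(x,p)=\sum_i\rho_iK_{t-1}(i)\,\omega_i(x)\varphi_i(x,p).$$

Set $q_t(x)=1$ if $G_t(x,1)\ge0$. Otherwise set $q_t(x)=0$ if $G_t(x,0)\le0$. In the remaining case, let $q_t(x)$ be the smallest root of $G_t(x,\cdot)$ in $(0,1)$. The sequence $(q_t)$ is predictable.

**Lemma 3 (All tests are passed).** *On every dataset, $\Gamma(\omega_i,\varphi_i)\le C\log(1/\rho_i)/n$ for all $i$.*

*Proof.* In each of the three cases, $G_t(x,q_t(x))\,\Delta q_t\le0$ for every $x^+$, because $q_t(x^+)\in[0,1]$. Hence $\sum_i\rho_iK_t(i)$ never increases, and $K_n(i)\le1/\rho_i$. Take logarithms, and use $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$ together with $\omega_i^2\le C\omega_i$. ∎

The argument works for any next value in $[0,1]$. This is why bootstrapping from $q_t$ itself requires no completeness assumption.

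**The Tests.** For $o,p\in[0,1]$ and $q\in\mathcal Q$, let

$$g(o,p)=2(o-p)(9+p^2)-2(o-p)^2p,\qquad \varphi_0(x,p)=-\frac p{32},\qquad \varphi_q(x,p)=2^{-16}g(q(x),p).$$

For an ordered pair $v,w\in\mathcal W$, let $\omega_{vw}=(v+w)/2$ and $u_{vw}=(v-w)/(v+w)$. We set $u_{vw}=0$ where $v+w=0$ and at terminal symbols. We use three families of tests:

$$\mathcal T_1=\{(w,\varphi_0)\}_{w},\qquad \mathcal T_2=\{(w,\varphi_q)\}_{w,q},\qquad \mathcal T_3=\big\{(\omega_{vw},\,u_{vw}/2),\ (\omega_{vw},\,-u_{vw}^2\,p/4)\big\}_{v,w}.$$

Each family receives prior mass $1/3$, spread uniformly. Put $\kappa=C\log(6N_W^2)/n$. By Lemma 3,

$$\Gamma\le\kappa\ \text{ on }\mathcal T_1\cup\mathcal T_3,\qquad \Gamma\le\kappa+\frac{C\log N_Q}{n}\ \text{ on }\mathcal T_2. \tag{3}$$

**Properties of the Forecasts.** The first two families control the two quantities in Lemma 2. With $e_t=Q-q_t$, define

$$V=\bar{\mathbb E}_d[(\Delta q)^2],\qquad U=\bar{\mathbb E}_d\big[(\Delta e)^2+e^2(\Delta q)^2\big],\qquad \alpha(\delta)=2\varepsilon_W^2+\frac{C\log(1/\delta)}{n}.$$

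The remaining proofs for this section are in Appendices A and B.

**Lemma 4 (Variance and energy).** *For any predictable sequence of value functions, with probability at least $1-2\delta$,*

$$V\le\frac2H+128\big(\Gamma(w^\circ,\varphi_0)+\alpha(\delta)\big),\qquad U\lesssim\varepsilon_Q^2+\max\{\Gamma(w^\circ,\varphi_{q^\circ}),0\}+\alpha(\delta).$$

The bound on $U$ contains no factor of $H$. The usual temporal-difference test has signal $(\Delta e)^2$ and noise $e^2(\Delta q)^2$, and bounding the noise by the signal loses a power of $H$. Our test is a derivative of the potential $e^2(9+q^2)$, whose curvature adds the noise term to the signal.

### 4.2 Choosing the Weight

For $w\in\mathcal W$, let $\hat L(w)=\frac1n\sum_tq_t(x_0)+H\,\hat{\mathbb E}_w[\Delta q]$. The lemmas above will show that $\hat L(w^\circ)$ is accurate, but $w^\circ$ is unknown. For $v,w\in\mathcal W$, write $u=u_{vw}$ and $f^{vw}_t=(2-q_t^2)(2u-u^2)$. Define

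$$F(v,w)=-\hat{\mathbb E}_v[\Delta f^{vw}]-\frac1{Hn}\sum_tf_t^{vw}(x_0),\qquad D(v,w)=\hat{\mathbb E}_{\omega_{vw}}\big[u^2(\Delta q)^2+(\Delta u)^2\big].$$

Here $F(v,w)$ is the amount by which $v$ violates the second equation in (1), on a discriminator built from its rival $w$. The quantity $D$ is a symmetric measure of their disagreement. The estimator is

$$S(v)=\max_{w\in\mathcal W}\Big\{F(v,w)-\tfrac14D(v,w)\Big\},\qquad \hat w\in\arg\min_{v\in\mathcal W}S(v),\qquad \hat J=\hat L(\hat w)\text{ clipped to }[0,1].$$

It uses $O(nN_W(N_W+N_Q))$ arithmetic operations and solves at most $3n$ cubic equations.

**Lemma 5 (Selection has a second-order cost).** *With probability at least $1-\delta$,*
$$|\hat L(\hat w)-\hat L(w^\circ)|\lesssim H\big(\alpha(\delta/N_W)+\kappa\big).$$

### 4.3 Matching Upper and Lower Bounds

**Theorem 6 (Upper bound).** *For every problem and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

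$$|\hat J-J|\lesssim\sqrt{\frac{HC\log(5/\delta)}{n}}+\frac{HC\log(5N_W/\delta)}{n}+H\varepsilon_W^2+H\varepsilon_W\min\Big\{\frac1{\sqrt H},\ \varepsilon_Q+\sqrt{\frac{C\log N_Q}{n}}\Big\}.$$

The estimator does not depend on $\delta$, $\varepsilon_Q$, $\varepsilon_W$ or $\mu$. Integrating over $\delta$ gives the upper half of Theorem 1.

**Theorem 7 (Lower bound).** *The lower half of Theorem 1 holds even if $\mu$ is known and $w^\pi$ exists with $w^\pi\le C$. The bound $\mathcal R\gtrsim\min\{1,H\varepsilon_W^2\}$ holds even if, in addition, $Q^\pi\in\mathcal Q$ and $N_Q=N_W=2$.*

**Remark 1 (Double robustness fails).** If $Q^\pi\in\mathcal Q$, an oracle that identifies $Q^\pi$ has zero bias with any weight. When $\gamma=0$ and $w^\pi\le C$, least squares approaches this oracle. When $\gamma\ge1/2$, no method does. Moreover, an uncovered region of occupancy $\varepsilon^2$ contributes $\varepsilon^2$ to $\varepsilon_W^2$, and allowing such regions does not change the rate. This is a converse to the observation of [1]: in the worst case, misspecified weights are as harmful as missing data.

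**Remark 2 (When root-$n$ evaluation is possible).** Fix $H$ and $C$, and let the other parameters vary with $n$. Then $\mathcal R=O(n^{-1/2})$ if and only if

$$\varepsilon_W=O(n^{-1/4}),\qquad\log N_W=O(\sqrt n),\qquad\varepsilon_W\min\big\{1,\ \varepsilon_Q+\sqrt{\log N_Q/n}\big\}=O(n^{-1/2}).$$

Accurate weights can compensate for arbitrarily poor values. Accurate values cannot compensate for weights that converge more slowly than $n^{-1/4}$.

Some instances in Theorem 7 put data on unreachable states. The next result shows that the bias terms do not depend on this feature, or on observing isolated transitions.

**Proposition 8 (Trajectory data).** *Let the data be $n$ independent complete trajectories of the known uniform policy on two actions, and let $\mu$ be its discounted occupancy. Suppose $K=\lceil\log_2 8n\rceil\le H$, and put $H'=H/(K+1)$. Every estimator has expected error*

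$$\gtrsim\min\Big\{1,\ H'\varepsilon_W^2+H'\varepsilon_W\min\{H'^{-1/2},\varepsilon_Q\}\Big\}$$

*on some problem within the budgets $\varepsilon_Q,\varepsilon_W$ that has $N_Q=N_W=2$ and $w^\pi\le C=8$.*

Keeping one transition from each trajectory, at a geometric time, gives i.i.d. data from $\mu$. Theorem 6 therefore matches these bias terms up to a factor $O(\log n)$.

## 5 On Value Intervals and Policy Optimization

The bounds of [1] are valid under value realizability however wrong the weights are. This makes them suitable for pessimistic policy optimization, where most policies are not covered; see also [24, 25, 26]. We keep this property and reduce the effect of weight error to second order.

**Derivation of the Bounds.** Let $\Pi$ be a finite policy class, and put

$$\ell=\log(10|\Pi|N_QN_W/\delta),\qquad\lambda=\sqrt{HC\ell/n}.$$

We assume $\lambda\le2^{-11}$ in the upper bounds of this section; otherwise an $O(\lambda)$ guarantee is trivial. Let $\mathcal W'=\{0\}\cup\{w\in\mathcal W:\hat{\mathbb E}_w[1]\le3\}$.

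Fix $\pi\in\Pi$. For $q\in\mathcal Q$, let $\Gamma_q$ be the score against the constant sequence $q_t=q$. Let $\mathrm{pen}(q)\ge0$ be the maximum of $\Gamma_q(w,\varphi)$ over $w\in\mathcal W'$ and $\varphi\in\{\varphi_0\}\cup\{\varphi_{q'}:q'\in\mathcal Q\}$. Using the constant test functions $\pm\lambda$, define

$$\mathrm{LB}^\pi=\min_{q\in\mathcal Q}\Big\{q(x_0)+\frac H\lambda\max_{w\in\mathcal W'}\Gamma_q(w,\lambda)+H\,\mathrm{pen}(q)\Big\},$$

$$\mathrm{UB}^\pi=\max_{q\in\mathcal Q}\Big\{q(x_0)-\frac H\lambda\max_{w\in\mathcal W'}\Gamma_q(w,-\lambda)-H\,\mathrm{pen}(q)\Big\},$$

both clipped to $[0,1]$. These are the empirical programs $\min_q\max_wL$ and $\max_q\min_wL$ of [1], with a variance correction and a penalty for failing the tests.

**Properties of the Bounds.** Write $\varepsilon_Q(\pi)$ and $\varepsilon_W(\pi)$ for the errors associated with $\pi$, and let $\varepsilon_\infty(\pi)=\min_{q\in\mathcal Q}\|q-Q^\pi\|_\infty$. The proofs are in Appendix C.

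**Theorem 9 (Validity and tightness).** *With probability at least $1-\delta$, for all $\pi\in\Pi$,*

$$\max\{\mathrm{LB}^\pi-J(\pi),\ J(\pi)-\mathrm{UB}^\pi\}\le14H\varepsilon_\infty(\pi)+2\lambda,$$

$$\max\{J(\pi)-\mathrm{LB}^\pi,\ \mathrm{UB}^\pi-J(\pi)\}\lesssim H\varepsilon_W(\pi)\big(\varepsilon_W(\pi)+\varepsilon_Q(\pi)\big)+\lambda.$$

**Corollary 10 (Value interval).** *Let $\Pi=\{\pi\}$, and suppose $Q^\pi\in\mathcal Q$ or $w^\pi\in\mathcal W$. For a universal constant $c$, with probability at least $1-2\delta$, the interval*

$$\big[\min\{\mathrm{LB}^\pi,\hat J\}-c\lambda,\ \ \max\{\mathrm{UB}^\pi,\hat J\}+c\lambda\big]$$

*contains $J$ and has length $\lesssim H\varepsilon_W^2+\lambda$. Conversely, let $\gamma\ge1/2$ and $C\ge5$. Any interval with coverage $0.9$ whenever $Q^\pi\in\mathcal Q$ has worst-case expected length $\gtrsim\min\{1,H\varepsilon_W^2\}$.*

As in [1], we need not know which class is correct. The length bound is now quadratic in the weight error and free of the value error.

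**Theorem 11 (Policy optimization).** *Let $\hat\pi\in\arg\max_{\pi\in\Pi}\mathrm{LB}^\pi$ and $\varepsilon_\infty=\max_{\pi\in\Pi}\varepsilon_\infty(\pi)$. With probability at least $1-\delta$, for all $\pi\in\Pi$,*

$$J(\pi)-J(\hat\pi)\lesssim H\varepsilon_\infty+H\varepsilon_W(\pi)^2+\sqrt{HC\ell/n}.$$

*Conversely, let $\gamma\ge1/2$ and $C\ge10$. Fix a budget $\varepsilon_\infty$ for the value error and a budget $\varepsilon_W$ for the weight error of the best policy. Every learner has expected regret*

$$\gtrsim\min\big\{1,\ H\varepsilon_\infty+H\varepsilon_W^2+\sqrt{HC/n}\big\}$$

*on some problem with $|\Pi|=N_Q=2$ and $N_W=4$, in which both policies have $w^\pi\le C$.*

In evaluation, exact weights make the value error irrelevant. In optimization, the value error is paid at first order even when the comparator's weights are exact, because the learner must also rule out policies whose weights are not modeled.

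## 6 Conclusions and Open Problems

We determined the minimax error of OPE with two misspecified function classes, up to universal constants. The rate is asymmetric: its bias vanishes with the weight error but not with the value error. The same tests give the optimal dependence on misspecification for value intervals and policy optimization. Three problems remain open:

- Can rate (2) be attained with polynomially many calls to an optimization oracle, without enumerating the classes?
- What is the exact rate for trajectory data? Our bias terms are tight there only up to $\log n$.
- Which natural conditions, weaker than Bellman completeness, remove the term $H\varepsilon_W^2$?

## A Proofs of the Upper Bound

### A.1 Concentration under a Misspecified Weight

**Lemma 12.** *Let $y$ be a predictable sequence, and write $\alpha=\alpha(\delta)$.*

*(a) If $|y_t|\le1/4$, then with probability at least $1-\delta$,*
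$$\hat{\mathbb E}_{w^\circ}[y]\le\bar{\mathbb E}_d[y]+3\hat{\mathbb E}_{w^\circ}[y^2]+\alpha.$$

*(b) If $|y_t|\le1/16$, then with probability at least $1-\delta$,*
$$\bar{\mathbb E}_d[y]\le8\bar{\mathbb E}_d[y^2]+\hat{\mathbb E}_{w^\circ}[y-y^2]+\alpha.$$

*(c) If $\eta>0$ is fixed and $\eta|y_t|\le1$, then with probability at least $1-2\delta$,*
$$\big|\hat{\mathbb E}_{w^\circ}[y]-\bar{\mathbb E}_m[y]\big|\le\eta\,\bar{\mathbb E}_m[y^2]+\frac{C\log(1/\delta)}{\eta n}.$$

*Proof.* (a) Let $v=y_t-3y_t^2$. Since $|y_t-y_t^2|\le\frac12$ and $(y_t-y_t^2)^2\le2y_t^2$, we have $\log(1+y_t-y_t^2)\ge v$. By convexity,

$$e^{\theta v}\le1+\theta(e^v-1)\qquad\text{for }\theta\in[0,1]. \tag{4}$$

Take $\theta=w^\circ(x_t)/C$. Conditionally on the past, the expectation of $\exp(w^\circ v/C)$ is then at most $\exp(\mathbb E_m[y_t-y_t^2]/C)$.

With $\zeta=\sqrt m-\sqrt d$, we have $m-d=2\sqrt m\,\zeta-\zeta^2$. Hence $(m-d)y_t\le my_t^2+\frac54\zeta^2$ pointwise, and

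$$\mathbb E_m[y_t-y_t^2]\le\mathbb E_d[y_t]+2\varepsilon_W^2.$$

It follows that $\exp\big(\frac nC(\hat{\mathbb E}_{w^\circ}[y-3y^2]-\bar{\mathbb E}_d[y]-2\varepsilon_W^2)\big)$ has expectation at most $1$. Apply Markov's inequality.

(b) Apply (a) to $-(y-8y^2)$, whose absolute value is at most $\frac32|y|$. This gives

$$\bar{\mathbb E}_d[y-8y^2]\le\hat{\mathbb E}_{w^\circ}\big[y-8y^2+\tfrac{27}4y^2\big]+\alpha\le\hat{\mathbb E}_{w^\circ}[y-y^2]+\alpha.$$

(c) For $v=\pm\eta w^\circ y_t/C$ we have $e^v\le1+v+v^2$. The conditional expectation of $e^v$ is therefore at most $\exp(\pm\frac\eta C\mathbb E_m[y_t]+\frac{\eta^2}C\mathbb E_m[y_t^2])$. Conclude as in (a). ∎

Since $m\le2d+2\zeta^2$ and $|\Delta q_t|\le1$, we also have

$$\bar{\mathbb E}_m[(\Delta q)^2]\le2V+2\varepsilon_W^2. \tag{5}$$

### A.2 Proof of Lemma 4

**Variance.** We have $(\Delta q)^2=\Delta(q^2)-2q\Delta q$, and $\bar{\mathbb E}_d[\Delta(q^2)]\le1/H$ by (1). Lemma 12(b) with $y=-q\Delta q/32$ gives

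$$-\bar{\mathbb E}_d[q\Delta q]\le\frac V4+32\big(\Gamma(w^\circ,\varphi_0)+\alpha\big).$$

Thus $V\le1/H+V/2+64(\Gamma(w^\circ,\varphi_0)+\alpha)$, which is the first claim.

**Energy.** Let $\Psi=e^2(9+q^2)$, suppressing the index $t$. Expanding the product,

$$\Delta\Psi=2e(9+q^2)\Delta e+2e^2q\Delta q+\big(9+(q^+)^2\big)(\Delta e)^2+e^2(\Delta q)^2+2e\,\Delta e\,\Delta(q^2).$$

The last term has absolute value at most $4|e\Delta q||\Delta e|\le\frac12e^2(\Delta q)^2+8(\Delta e)^2$. Substituting $\Delta e=\Delta Q-\Delta q$ in the first term gives

$$\Delta\Psi\ge2e(9+q^2)\Delta Q-g(Q,q)\Delta q+\tfrac12\big[(\Delta e)^2+e^2(\Delta q)^2\big].$$

The function $\Psi$ is nonnegative and vanishes at terminal symbols, so $\mathbb E_d[\Delta\Psi]\le0$ by (1). The term containing $\Delta Q$ has mean zero. Hence

$$\tfrac12U\le\bar{\mathbb E}_d[g(Q,q)\Delta q]. \tag{6}$$

On $[0,1]^2$ we have $|g(o,p)|\le22|o-p|$ and $|\partial_og|\le24$. Because $\mathbb E[\Delta q\mid x]=-\mathbb E[\Delta e\mid x]$, Cauchy–Schwarz gives

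$$\bar{\mathbb E}_d\big[(g(Q,q)-g(q^\circ,q))\Delta q\big]\le24\varepsilon_Q\sqrt U\le\frac U8+1152\,\varepsilon_Q^2. \tag{7}$$

Also $g(q^\circ,q)^2\le968\,(e^2+(q^\circ-Q)^2)$, and $8\cdot968\cdot2^{-16}\le\frac18$. Lemma 12(b) with $y=2^{-16}g(q^\circ,q)\Delta q$ therefore yields

$$\bar{\mathbb E}_d[g(q^\circ,q)\Delta q]\le\frac{U+\varepsilon_Q^2}8+2^{16}\big(\Gamma(w^\circ,\varphi_{q^\circ})+\alpha\big). \tag{8}$$

Combining (6)–(8) gives $U/4\le1153\,\varepsilon_Q^2+2^{16}(\Gamma(w^\circ,\varphi_{q^\circ})+\alpha)$. ∎

### A.3 Proof of Lemma 5

Fix $v,w\in\mathcal W$, and write $\omega,u,D$ for $\omega_{vw},u_{vw},D(v,w)$. Note that $v-w=2\omega u$ and $u_{wv}=-u$. The first two steps hold on every dataset.

**Step 1: $D$ controls the difference of the estimates.** The test $(\omega,u/2)$ and (3) give $\frac12\hat{\mathbb E}_\omega[u\Delta q]\le D/4+\kappa$. We have $\hat L(v)-\hat L(w)=2H\hat{\mathbb E}_\omega[u\Delta q]$, and the pair can be exchanged. Therefore

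$$|\hat L(v)-\hat L(w)|\le H(D+4\kappa). \tag{9}$$

**Step 2: the scores control $D$.** For every real number $u'$,

$$v\,(2u'-u'^2)+w\,(-2u'-u'^2)=2\omega\big[u^2-(u'-u)^2\big].$$

Let $h=2-q^2\in[1,2]$. Using this identity with $u'=u$ and with $u'=u^+$,

$$\begin{aligned}-v\,\Delta f^{vw}-w\,\Delta f^{wv}&=2\omega\big[u^2\Delta(q^2)+h^+(\Delta u)^2\big]\\&\ge2\omega\big[u^2(\Delta q)^2+(\Delta u)^2\big]+4\omega u^2q\Delta q.\end{aligned}$$

At $x_0$ we have $-f^{vw}-f^{wv}=2hu^2\ge0$. The test $(\omega,-u^2p/4)$ and (3) give $-\frac14\hat{\mathbb E}_\omega[u^2q\Delta q]\le D/16+\kappa$. Hence $F(v,w)+F(w,v)\ge D-16\kappa$. By the definition of $S$,

$$D\le2S(v)+2S(w)+32\kappa. \tag{10}$$

**Step 3: $w^\circ$ has a small score.** Take $v=w^\circ$ and $f=f^{vw}$. Then

$$|\Delta f|\le|2u-u^2|\,|\Delta(q^2)|+h^+|\Delta(2u-u^2)|\le6|u\Delta q|+8|\Delta u|.$$

Since $w^\circ\le2\omega$, Cauchy–Schwarz gives $\hat{\mathbb E}_{w^\circ}[(\Delta f)^2]\le200D$. The function $f_t$ vanishes at terminal symbols, so $\mathbb E_d[-\Delta f_t]=f_t(x_0)/H$.

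Apply Lemma 12(a) to $y=-\Delta f/2400$, with a union bound over $w$. With probability at least $1-\delta$,

$$F(w^\circ,w)\le\tfrac14D(w^\circ,w)+2400\,\alpha(\delta/N_W)\qquad\text{for all }w\in\mathcal W.$$

Thus $S(\hat w)\le S(w^\circ)\le2400\,\alpha(\delta/N_W)$. Substitute this into (10) and then into (9). ∎

### A.4 Proof of Theorem 6

Let $\eta=\sqrt{HC\log(5/\delta)/n}$. We may assume $\eta\le1$, since $|\hat J-J|\le1$. Put

$$\beta=\alpha\big(\delta/(5N_W)\big)+\kappa\lesssim\varepsilon_W^2+\frac{C\log(5N_W/\delta)}n.$$

Apply Lemmas 4, 5 and 12(c) with $\delta/5$ in place of $\delta$. They hold together with probability at least $1-\delta$. By Lemma 4 and (3),

$$V\lesssim\frac1H+\beta,\qquad\min\{V,U\}\lesssim\beta+\min\Big\{\frac1H,\ \varepsilon_Q^2+\frac{C\log N_Q}n\Big\}.$$

Let $\bar L=\frac1n\sum_tL(w^\circ,q_t)$. Lemma 12(c) with $y=\Delta q$ and (5) give

$$|\hat L(w^\circ)-\bar L|\le2\eta H(V+\varepsilon_W^2)+\eta\lesssim\eta+H\beta.$$

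Lemma 2 and Jensen's inequality give

$$|\bar L-J|\le2H\varepsilon_W\sqrt{\min\{V,U\}}+H\varepsilon_W^2.$$

Lemma 5 gives $|\hat L(\hat w)-\hat L(w^\circ)|\lesssim H\beta$. Add the three bounds and use $\varepsilon_W\sqrt\beta\le\beta$. Clipping can only reduce the error. ∎

## B Proofs of the Lower Bounds

### B.1 Mixtures over a Hidden Set

We use two hypotheses $j\in\{0,1\}$. Under hypothesis $j$, the MDP depends on a set $I\subset[M]$ of size $\theta_jM$, but its return $J_j$ does not depend on $I$. The classes are common to both hypotheses, as is $\mu$ outside Appendix B.3. The integer $M$ is a multiple of $4$ and tends to infinity with all other parameters fixed.

By Le Cam's inequality, if mixtures of the data laws under the two hypotheses are within total variation $\frac12$, then the minimax error is at least $|J_1-J_0|/4$. This condition holds if both mixtures have $\chi^2$-divergence at most $\frac18$ from a common law $P_*^{\otimes n}$.

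Fix a hypothesis. Let $\Lambda_I$ be the likelihood ratio of one sample with respect to $P_*$, and let $c(I,I')=\mathbb E_{P_*}[\Lambda_I\Lambda_{I'}]$.

**Lemma 13.** *Suppose $c$ is bounded uniformly in $M$, and $c(I,I')\to1$ in probability for independent uniform $I,I'$.*

*(a) The $\chi^2$-divergence of the uniform mixture tends to $0$.*

*(b) Let $N\ge2$ be an integer, and suppose $c(I,I)^n\le N^{1/32}$ for all $I$. For large $M$, some mixture over at most $\lfloor N/2\rfloor$ sets has $\chi^2$-divergence at most $\frac18$.*

*Proof.* The $\chi^2$-divergence of a mixture equals $\mathbb E[c(I,I')^n]-1$, where $I,I'$ are independent draws from the mixing distribution. Bounded convergence gives (a).

For (b), let $N'=\lfloor N/2\rfloor$. Then $N\le(1+N')^2\le(1+N'/16)^{32}$, so $c(I,I)^n-1\le N'/16$. Draw $N'$ independent uniform sets and mix them equally. The diagonal pairs contribute at most $1/16$ to the expected divergence, and the other pairs contribute $o(1)$. Some draw is at least as good as the average. ∎

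### B.2 Proof of Theorem 7

**The common structure.** Put $k=n/(HC)$. There is one action. The states are $x_0$, the middle states $1,\dots,M$, and three absorbing states $\mathsf G,\mathsf B,\mathsf Z$. The reward is $1$ at $\mathsf G$, a number $r_{\mathsf B}$ at $\mathsf B$, and $0$ elsewhere.

With probability $p$, the state $x_0$ moves to a middle state drawn from a distribution $\nu\le4/M$. Otherwise it moves to $\mathsf Z$. Middle states move to absorbing states, and $\mathsf B$ will be unreachable from $x_0$. Thus

$$d(x_0)=\frac1H,\qquad d(i)=\frac{\gamma p\,\nu(i)}H,\qquad J=\gamma^2p\sum_i\nu(i)P(\mathsf G\mid i).$$

Set $\mu(x_0)=1/(HC)$, $\mu(i)=4p/(HCM)$ and $\mu(\mathsf B)=0$. The remaining mass is at least $\frac12$, and we split it equally between $\mathsf G$ and $\mathsf Z$. Then $w^\pi\le C$.

Call a sample an *entry* if it goes from $x_0$ to a middle state, and an *exit* if it starts at a middle state. These have total probability $5p/(HC)$, and all other samples have likelihood ratio $1$. Hence

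$$c(I,I)^n\le\exp\big(5pk\,\|\Lambda_I-1\|_\infty^2\big). \tag{11}$$

In Constructions 1 and 2, $P_*$ is the average of the one-sample laws over $I$, and we will see that it is the same under both hypotheses. For an entry or exit with middle state $i$, the quantity $\Lambda_I-1$ is a bounded multiple of $\mathbf 1_I(i)-\theta_j$. The multiple depends only on whether the sample is an entry or an exit, and on the destination of an exit. Under $P_*$, the index $i$ is uniform and independent of this information.

Therefore $c(I,I')-1$ is a bounded multiple of $|I\cap I'|/M-\theta_j^2$. This has mean zero and variance $O(1/M)$, so Lemma 13 applies.

**Construction 0: the term $k^{-1/2}$.** Here there is no hidden set. Take $M=p=1$ and $P(\mathsf G\mid1)=(1\pm\tau)/2$, with the remaining probability on $\mathsf Z$ and $\tau=\min\{1,1/(10\sqrt k)\}$. Each class consists of the two true functions.

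Compare with the law at $\tau=0$. As in (11), each $\chi^2$-divergence is at most $e^{1/20}-1<\frac18$. The returns differ by $\gamma^2\tau$, so $\mathcal R\gtrsim\min\{1,k^{-1/2}\}$.

**Construction 1: the terms $H\varepsilon_W^2$ and $\log N_W/k$.** Let $\theta_0=\frac12$ and $\theta_1=\frac14$, and write $\theta=\theta_j$. Let $\nu$ be uniform on $I$, and set

$$P(\mathsf G\mid i)=\frac{\mathbf 1_I(i)}{8\theta},\qquad P(\mathsf B\mid i)=\frac{1-\mathbf 1_I(i)}{2(1-\theta)},\qquad r_{\mathsf B}=\frac{1-\theta}{4\theta}.$$

The remaining probability goes to $\mathsf Z$. After averaging over $I$, entries are uniform and exits go to $\mathsf G,\mathsf B,\mathsf Z$ with probabilities $\frac18,\frac12,\frac38$ under both hypotheses. The reward $r_{\mathsf B}$ is never observed, and $0\le\Lambda_I\le4$.

Every middle state has value $\gamma/(8\theta)$, so $Q^\pi$ depends only on $j$. Let $\mathcal Q$ consist of these two functions. The returns differ by $\gamma^2p/4\ge p/16$. We choose $\mathcal W$ in two ways.

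- Replace $w^\pi$ by $0$ on the middle states. The result depends only on $j$, and its squared Hellinger error is at most $p/H$. Take these two functions and $p=\min\{1,H\varepsilon_W^2\}$. Lemma 13(a) gives $\mathcal R\gtrsim\min\{1,H\varepsilon_W^2\}$, which proves the second sentence of the theorem.
- Take $p=\min\{1,\log N_W/(1440k)\}$. By (11), $c(I,I)^n\le e^{45pk}\le N_W^{1/32}$. Lemma 13(b) gives at most $\lfloor N_W/2\rfloor$ sets for each hypothesis. Let $\mathcal W$ consist of their true weights. Then $\mathcal R\gtrsim\min\{1,\log N_W/k\}$.

**Construction 2: the product terms.** Let $p=1$, $\theta_0=\theta_1=\frac12$ and $\sigma_i=2\cdot\mathbf 1_I(i)-1$. For $\tau_W,\tau_Q\in[0,1]$, set

$$\nu(i)=\frac{1+(-1)^j\tau_W\sigma_i}M,\qquad P(\mathsf G\mid i)=1-P(\mathsf Z\mid i)=\frac{1+\tau_Q\sigma_i}2.$$

After averaging over $I$, entries are uniform and exits are fair coins. We have $\|\Lambda_I-1\|_\infty\le\max\{\tau_W,\tau_Q\}$, and the returns differ by $\gamma^2\tau_W\tau_Q$.

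Replace $w^\pi$ on the middle states by its average there. The result depends only on $j$, and its squared Hellinger error is at most $\tau_W^2/H$. Let $\mathcal W$ consist of these two functions, and take $\tau_W=\min\{1,\sqrt H\varepsilon_W\}$. We choose $\mathcal Q$ in two ways.

- Replace $Q^\pi$ by $\gamma/2$ on the middle states. This gives two functions, with squared error at most $\tau_Q^2/H$. With $\tau_Q=\min\{1,\sqrt H\varepsilon_Q\}$, Lemma 13(a) gives $\mathcal R\gtrsim\tau_W\tau_Q$.
- Take $\tau_Q^2=\min\{1,\log N_Q/(160k)\}$. If $\tau_W\le\tau_Q$, then (11) gives $c(I,I)^n\le N_Q^{1/32}$. Apply Lemma 13(b), and let $\mathcal Q$ consist of the true value functions of the selected instances. Again $\mathcal R\gtrsim\tau_W\tau_Q$. If $\tau_W>\tau_Q$, Construction 1 already gives $\mathcal R\gtrsim\tau_W^2\ge\tau_W\tau_Q$.

If $\sqrt H\varepsilon_W\ge1$, Construction 1 gives $\mathcal R\gtrsim1$. Otherwise, the last term of (2) is at most

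$$\tau_W\min\{1,\sqrt H\varepsilon_Q\}+\tau_W\min\{1,\sqrt{\log N_Q/k}\}.$$

Every term of (2), truncated at $1$, is therefore $\lesssim\mathcal R$. ∎

### B.3 Proof of Proposition 8

We modify Constructions 1 and 2. The target policy always takes action $0$.

Replace the middle states by layers $\{(h,i):i\in[M]\}$ for $h=0,\dots,K$. Entries lead to layer $0$ and exits leave from layer $K$. At $(h,i)$ with $h<K$, action $0$ leads to $(h+1,i)$, and action $1$ leads to a uniform state of layer $h+1$.

Replace $\mathsf B$ by a chain $\mathsf B_0,\dots,\mathsf B_K$, entered at $\mathsf B_0$. Before the end of the chain, action $0$ advances and action $1$ leads to $\mathsf Z$. The state $\mathsf B_K$ is absorbing with reward $r_{\mathsf B}$. Give $\mathsf G$ reward $\gamma^K$. At all other states the two actions behave identically.

**Returns and coverage.** The returns are multiplied by $\gamma^{2K}\ge\gamma^{2H}\ge1/16$. Under the behavior policy, the index in layer $h$ has law $2^{-h}\nu+(1-2^{-h})\mathrm{Unif}\ge\nu/4$. So every state has at least a quarter of its target occupancy, and $w^\pi\le8$. Outside the layers, $Q^\pi$ and $w^\pi$ depend only on $j$.

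**The classes.** In Construction 1, $Q^\pi$ is constant on each layer, so $\mathcal Q$ is still exact with two members. Setting the weights to $0$ on the layers has squared error at most $p/H'$.

In Construction 2, use the weight $2\cdot\mathbf 1[a=0]$ on the layers, and replace $Q^\pi$ by its average on each layer. The squared errors are at most $\tau_W^2/H'$ and $\tau_Q^2/H'$. We may therefore take

$$p=\min\{1,H'\varepsilon_W^2\}\ \text{ in Construction 1},\qquad\tau_W=\min\{1,\sqrt{H'}\varepsilon_W\},\quad\tau_Q=\min\{1,\sqrt{H'}\varepsilon_Q\}\ \text{ in Construction 2}.$$

**Indistinguishability.** The actions are fair coins under every hypothesis. With probability at least $1-2n2^{-K}\ge\frac34$, every trajectory takes action $1$ at some time in $\{1,\dots,K\}$ and at some time in $\{K+2,\dots,2K+1\}$.

Condition on such actions. No trajectory reaches $\mathsf B_K$, and the index in layer $K$ is uniform and independent of the index in layer $0$. The data can then be simulated, without knowing $j$ or $I$, from $n$ independent entries and $n$ independent exits.

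By the calculation in B.2 and the proof of Lemma 13(a), the two uniform mixtures of these $2n$ samples have total variation distance $o(1)$. The two mixtures of trajectory laws are thus within $\frac14+o(1)$, and Le Cam's inequality completes the proof. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 9

We apply each one-sided concentration bound with failure probability $e^{-\ell}$. At most $|\Pi|\big(N_W(N_Q+3)+6N_Q+1\big)$ are used, so all hold with probability at least $1-\delta$. Fix $\pi$ and drop it from the notation. Note that $C\ell/n=\lambda^2/H$, and put $\alpha=2\varepsilon_W^2+\lambda^2/H$.

**Validity.** Let $q\in\mathcal Q$ attain $\varepsilon_\infty$. Fix $w\in\mathcal W$ and one of the $N_Q+3$ test functions $\varphi$. Each has $\|\varphi\|_\infty\le1/16$.

The variable $y_*=\varphi(x,q(x))\Delta Q$ has conditional mean zero given $x$, and $\exp(y_*-\frac23y_*^2)\le1+y_*$. By (4) and Markov's inequality,

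$$\hat{\mathbb E}_w\big[y_*-\tfrac23y_*^2\big]\le\lambda^2/H.$$

Write $y=\varphi(x,q(x))\Delta q=y_*+\xi$, where $|\xi|\le2\varepsilon_\infty\|\varphi\|_\infty\le\frac18$. Since $y^2\ge\frac23y_*^2-2\xi^2$, we have $y-y^2\le y_*-\frac23y_*^2+2|\xi|$. Every $w\in\mathcal W'$ has $\hat{\mathbb E}_w[1]\le3$, so

$$\Gamma_q(w,\varphi)\le\lambda^2/H+12\varepsilon_\infty\|\varphi\|_\infty.$$

Using this $q$ in the definition of $\mathrm{LB}$ gives

$$\mathrm{LB}\le J+\varepsilon_\infty+(\lambda+12H\varepsilon_\infty)+(\lambda^2+H\varepsilon_\infty)\le J+14H\varepsilon_\infty+2\lambda.$$

The same $q$ gives the bound for $\mathrm{UB}$.

**Tightness.** If $\alpha>1/12$, the claim follows from clipping. Otherwise, Lemma 12(a) with $y=1/6$ gives $\hat{\mathbb E}_{w^\circ}[1]\le2+12\alpha\le3$, so $w^\circ\in\mathcal W'$.

Fix any $q\in\mathcal Q$. Lemma 4 for the constant sequence gives

$$V\le\frac2H+128\big(\mathrm{pen}(q)+\alpha\big),\qquad U\lesssim\varepsilon_Q^2+\mathrm{pen}(q)+\alpha.$$

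Apply Lemma 12(c) with $\eta=\lambda$ and $y=\Delta q-\lambda(\Delta q)^2$. Since $y^2\le2(\Delta q)^2$,

$$\frac1\lambda\Gamma_q(w^\circ,\lambda)\ge\mathbb E_m[\Delta q]-3\lambda\,\mathbb E_m[(\Delta q)^2]-\frac\lambda H.$$

By Lemma 2 and (5),

$$q(x_0)+\frac H\lambda\Gamma_q(w^\circ,\lambda)\ge J-2H\varepsilon_W\sqrt U-H\varepsilon_W^2-6\lambda H(V+\varepsilon_W^2)-\lambda.$$

Since $768\lambda\le\frac12$, we have

$$6\lambda HV\le\tfrac H2\mathrm{pen}(q)+O(\lambda+H\alpha).$$

By the arithmetic–geometric mean inequality,

$$2H\varepsilon_W\sqrt U\le\tfrac H2\mathrm{pen}(q)+O(H\varepsilon_W\varepsilon_Q+H\alpha).$$

The penalty in $\mathrm{LB}$ cancels these two halves. As $H\alpha=2H\varepsilon_W^2+\lambda^2$, the objective is at least $J-O(H\varepsilon_W(\varepsilon_W+\varepsilon_Q)+\lambda)$ for every $q$. For $\mathrm{UB}$, repeat the argument with $y=\Delta q+\lambda(\Delta q)^2$ and the other side of Lemma 12(c). ∎

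### C.2 Proof of Corollary 10

If $Q^\pi\in\mathcal Q$, coverage follows from the first inequality of Theorem 9. If $w^\pi\in\mathcal W$, Theorem 6 gives $|\hat J-J|\lesssim\lambda$, which again gives coverage.

In both cases $\varepsilon_W\varepsilon_Q=0$. Also $H\varepsilon_W\sqrt{C\log N_Q/n}\le H\varepsilon_W^2+\lambda^2$. Theorem 6 and the second inequality of Theorem 9 then bound the length.

For the converse, use Construction 1 with $p=\min\{1,H\varepsilon_W^2\}$. The two uniform mixtures have total variation distance $o(1)$. Under either one, the interval contains both $J_0$ and $J_1$ with probability at least $0.8-o(1)$. On that event its length is at least $p/16$. ∎

### C.3 Proof of Theorem 11

**Upper bound.** Since $\mathrm{LB}^\pi\le\mathrm{LB}^{\hat\pi}$,

$$J(\pi)-J(\hat\pi)\le\big(J(\pi)-\mathrm{LB}^\pi\big)+\big(\mathrm{LB}^{\hat\pi}-J(\hat\pi)\big).$$

Apply Theorem 9, and use $\varepsilon_W\varepsilon_Q\le\varepsilon_W^2+\varepsilon_Q^2$ together with $\varepsilon_Q(\pi)^2\le\varepsilon_\infty$.

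**Reduction to evaluation.** Given a construction with two hypotheses, take two disjoint copies with independent hidden sets, each built for the weight bound $C/2$. The two actions at $s_0$ play the role of $x_0$ in the two copies, and they define the two policies. Actions have no effect elsewhere.

One copy follows hypothesis $0$ and the other follows hypothesis $1$, in an unknown order. Let $\mu$ be the average of the two data distributions. Double each candidate weight and extend it by zero to the other copy. The class $\mathcal Q$ needs one member for each order, and $\mathcal W$ needs at most four.

The quantity $c$ of B.1 is the average of its values in the two copies. So the two orders remain within total variation $\frac12$, after halving $\tau$ in Construction 0. Every learner then has expected regret at least $|J_1-J_0|/4$.

Construction 0 gives the term $\sqrt{HC/n}$. Construction 1 gives the term $H\varepsilon_W^2$, with $\varepsilon_\infty=0$.

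**Construction 3: the term $H\varepsilon_\infty$.** The states are $x_0$ and $1,\dots,M$, with a hidden balanced sign vector $\sigma$. The reward is $0$ at $x_0$, and Bernoulli with mean $(1+\tau\sigma_i)/2$ at state $i$. The distribution $\mu$ puts mass $\frac12$ on $x_0$ and is uniform on the rest.

Under hypothesis $1$, every state moves to a uniform element of $[M]$. Under hypothesis $0$, every state moves to a uniform element of $\{i:\sigma_i=-1\}$. Then $w^\pi\le4$ and $J_1-J_0=\gamma\tau/2$.

Under hypothesis $1$ the weight does not depend on $\sigma$, so the better policy's weight can be realized exactly. Under either hypothesis, $Q^\pi$ depends on $\sigma$ only through the additive term $\tau\sigma_i/(2H)$ at state $i$. Dropping this term is within the budget when $\tau=\min\{1,H\varepsilon_\infty\}$.

Let $P_*$ have uniform moves and fair-coin rewards, and put $\rho=\frac1M\sum_i\sigma_i\sigma_i'$. Under hypothesis $1$ we have $c=1+\tau^2\rho/2$. Under hypothesis $0$ we have $c=(1+\rho)(1+\tau^2\rho/2)$. For independent sign vectors, $\rho\to0$ in probability, so Lemma 13(a) applies. The reduction gives regret $\gtrsim\min\{1,H\varepsilon_\infty\}$. ∎
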